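# Matrix Coherence and the Exact Worst-Case Error of the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method approximates a positive semidefinite matrix from $l$ randomly chosen columns. Talwalkar and Rostamizadeh showed that $O(\mu k\log k)$ uniform samples recover a matrix of rank $k$ and coherence $\mu$. Later work bounded the error for full-rank matrices up to constant factors. We determine the worst-case error exactly. Suppose the top $k$ eigenvalues sum to $a$ and the others sum to $b$. For $l\ge C_0\mu k$, with $C_0$ an absolute constant, the largest possible expected trace-norm error is $b+\mathbb E[ab/(b+aN)]$, where $N$ is binomial with parameters $l$ and $1/(\mu k)$. For every $l$, this formula gives the excess over $b$ within a factor of two. We also find the order of the number of columns needed for relative error $1+\epsilon$ with probability $1-\delta$.

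## 1 Introduction

Kernel methods rely on an $n\times n$ matrix $G$ that is often too large to form. The Nyström method (Williams and Seeger, 2000) replaces it by an approximation $\widetilde G$ built from $l$ columns, usually drawn uniformly at random.

Two features of $G$ govern the accuracy of this approximation. The first is the spectrum. We write $a$ for the sum of the $k$ largest eigenvalues and $b$ for the sum of the rest, so that $b$ is the smallest trace-norm error of a rank-$k$ approximation. The second is the coherence $\mu$, which measures how unevenly the top $k$ eigenvectors are spread over the columns. To see how the two interact, take

$$G=\operatorname{diag}(J,\dots,J,0),\qquad J=\sigma I+\gamma\mathbf 1\mathbf 1^\top, \tag{1}$$

with $k$ large blocks that together fill a fraction $1/\mu$ of the columns. Each block is the covariance of a common value plus independent noise. In effect, the method estimates that value from the $N$ samples that land in the block. As the blocks grow, the expected trace error tends to $b+\Psi$, where

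$$\Psi=\mathbb E\Big[\frac{ab}{b+aN}\Big],\qquad N\sim\operatorname{Bin}\Big(l,\frac1{\mu k}\Big), \tag{2}$$

and the ratio is read as $a$ when $N=0$.

Talwalkar and Rostamizadeh (2010, Theorem 3) introduced coherence into this problem. They proved that if $b=0$, then $O(\mu k\log(k/\delta))$ columns give $\widetilde G=G$ with probability $1-\delta$, and they left the full-rank case open. Gittens (2011) gave a spectral-norm bound for that case, and Gittens and Mahoney (2016) gave a constant-factor bound in the trace norm. The strongest trace-norm result we know under a coherence assumption is that of Wang, Gittens and Mahoney (2019): $O(\mu k\log k+\mu k/\epsilon)$ columns give error $(1+\epsilon)b$ with probability $0.9$. Other analyses use ridge leverage scores in place of coherence (Alaoui and Mahoney, 2015; Musco and Musco, 2017). Sharp constants are known for volume sampling (Guruswami and Sinop, 2012) and for rotation-invariant sketches (Epperly and Webber, 2026). Neither result applies to uniformly sampled columns.

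Our main result, Theorem 1, is that **no matrix is worse than the limit of (1)** once $l\ge C_0\mu k$. The worst-case expected error is then exactly $b+\Psi$, however the remaining eigenvectors are arranged. For every $l$ we also obtain the explicit bound

$$\mathbb E\operatorname{tr}(G-\widetilde G)\le\Big(1+\frac1t+\frac9{t^2}\Big)b+ae^{-t},\qquad t=\frac{l}{\mu k}. \tag{3}$$

Theorem 2 removes the dependence on $a$. It shows that order $\mu k\big(\log k+(1+1/\epsilon)\log(1/\delta)\big)$ columns give error $(1+\epsilon)b$ with probability $1-\delta$, and this order is optimal.

The proof compares the Nyström method with the randomized Kaczmarz iteration (Strohmer and Vershynin, 2009; Needell, 2010), averaged over step sizes and over all orders of the sample. We compute the error of this average with the decomposition of Hoeffding (1948). Related averages of matrix products appear in Robins *et al.* (2008) and Recht and Ré (2012). The error differs from that of (1) by a gain and a cross term. The gain arises because the sampled projections do not commute. The cross term can have either sign, and we cancel it at a cost smaller than the gain.

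Section 2 fixes notation. Section 3 proves the upper bounds, and Section 4 gives the matching examples.

## 2 Preliminaries

Let $G=X^\top X\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD), with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$ and orthonormal eigenvectors $V^{(j)}$. Let $V_k$ hold the first $k$ of these. Put $a=\sum_{j\le k}\sigma_j>0$ and $b=\sum_{j>k}\sigma_j$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $(x)_i=x(x-1)\cdots(x-i+1)$.

### 2.1 Nyström method

Draw $l$ indices uniformly with replacement. Let $C$ hold the corresponding columns of $G$, and let $W$ be the corresponding principal submatrix. Then

$$\widetilde G=CW^+C^\top=X^\top QX,$$

where $Q$ projects onto the span of the sampled columns of $X$ (see Gittens, 2011). Let $[\widetilde G]_k$ be the best rank-$k$ approximation of $\widetilde G$. Both $G-\widetilde G$ and $G-[\widetilde G]_k$ are SPSD, so their traces are their trace norms. Adding columns cannot increase either trace, so our upper bounds also hold for sampling without replacement.

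**Lemma 1.** *Let $L$ be an $n\times n$ matrix such that $Lf$ depends only on the sampled entries of $f$. Then*

$$\operatorname{tr}(G-\widetilde G)\le\sum_j\sigma_j\|V^{(j)}-LV^{(j)}\|^2 .$$

*If $\operatorname{rank}L\le k$, the same bound holds for $\operatorname{tr}(G-[\widetilde G]_k)$.*

*Proof.* Since $QXL^\top=XL^\top$, the sum equals

$$\|X-XL^\top\|_F^2=\|X-QX\|_F^2+\|QX-XL^\top\|_F^2 .$$

The first term is $\operatorname{tr}(G-\widetilde G)$. If $\operatorname{rank}L\le k$, the second is at least $\operatorname{tr}(\widetilde G-[\widetilde G]_k)$ by the Eckart–Young theorem. □

The maps $L$ below are used only in proofs. The algorithm is always the plain Nyström method.

### 2.2 Coherence

**Definition 1.** *Let $\nu_x$ be the squared norm of row $x$ of $V_k$. We say that $G$ has coherence at most $\mu$ if $\nu_x\le\mu k/n$ for all $x$.*

Talwalkar and Rostamizadeh use the entrywise quantity $\mu(V_k)=\sqrt n\max_{i,j}|(V_k)_{ij}|$. Definition 1 holds with $\mu=\mu(V_k)^2$, so our hypothesis is weaker than theirs. We assume $\mu k>1$, which excludes only $k=\mu=1$, and set

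$$q=\frac1{\mu k},\qquad t=lq,\qquad N\sim\operatorname{Bin}(l,q).$$

Let $\Omega=\{x:\nu_x>0\}$, and write $\int F(x)\,dx=\sum_{x\in\Omega}\nu_xF(x)$. For $x\in\Omega$, let $v_x\in\mathbb R^k$ be row $x$ of $V_k$ scaled to unit length. Put $P_x=v_xv_x^\top$ and $\rho_{xy}=v_x\cdot v_y$. Then

$$\int P_x\,dx=I,\qquad\int\rho_{xy}^2\,dy=1 .$$

We identify $f\in\mathbb R^\Omega$ isometrically with the function $f(x)=f_x/\sqrt{\nu_x}$ in $L^2(\Omega)$. The range of $V_k$ becomes the space $\mathcal V$ of functions $v\cdot\theta:x\mapsto v_x\cdot\theta$, and $\|v\cdot\theta\|=\|\theta\|$. The projection $\Pi$ onto $\mathcal V$ has kernel $\rho_{xy}$. We write $\Pi^\perp=I-\Pi$.

Our maps $L$ ignore coordinates outside $\Omega$ and return zero there. Suppose that $\mathbb E\|f-Lf\|^2$ is at most $\alpha\|f\|^2$ on $\mathcal V$ and at most $(1+\beta)\|f\|^2$ on $\mathcal V^\perp$, where $\beta\ge0$. Lemma 1 then gives

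$$\mathbb E\operatorname{tr}(G-\widetilde G)\le\alpha a+(1+\beta)b. \tag{4}$$

For the analysis, we keep each sampled index $x$ independently with probability $nq\nu_x\le1$. The $j$th sample $x_j$ then equals $x\in\Omega$ with probability $q\nu_x$, and is otherwise discarded. Write $v_j,P_j,f_j$ for $v_{x_j},P_{x_j},f(x_j)$, all set to zero for a discarded sample. Thus

$$\mathbb EP_j=qI,\qquad \mathbb E[v_jh_j]=0\quad\text{for }h\in\mathcal V^\perp .$$

We also use the inverse moment bound

$$\mathbb E\frac1{(N+1)\cdots(N+i)}\le t^{-i}, \tag{5}$$

which follows from $\binom lj/(j+i)_i=\binom{l+i}{j+i}/(l+i)_i$.

## 3 Full-rank, low-coherence bounds

We first build an estimator that nearly attains (2). We then correct it and apply Lemma 1.

### 3.1 An averaged estimator

Fix $c\ge0$. Let $\eta\in(0,1]$ be random with $\Pr(\eta>z)=(1-z)^c$ for $0\le z<1$. Starting from zero, perform the update

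$$\theta\leftarrow\theta+\eta\,(f_j-v_j\cdot\theta)\,v_j \tag{6}$$

once for each sample. Define $\hat\theta(f)$ as the average of the output over $\eta$ and over all $l!$ orders. It is linear in $f$.

Put $s=\sqrt{q(1-q)}$ and $Y_j=(P_j-qI)/s$. The $Y_j$ are independent, with $\mathbb EY_j=0$ and $\mathbb EY_j^2=I$. For a set $U$ of samples, let $S_U$ be the product of the $Y_j$, $j\in U$, averaged over all orders. Write $S_m=S_{\{1,\dots,m\}}$ and $S_0=I$. Each ordered product preserves squared norms in expectation, so $\mathbb E\|S_me\|^2\le\|e\|^2$. Define

$$g_m=\mathbb E\big[\eta^m(1-q\eta)^{l-m}\big],\qquad \alpha_m=\binom lm s^{2m}g_m^2\qquad(0\le m\le l),$$

$$w_m=\int_0^1z^{m-1}(1-z)^c(1-qz)^{l-m}dz,\qquad\beta_m=m\binom lm q\,s^{2m-2}w_m^2\qquad(1\le m\le l).$$

For a given $m\ge2$, let $R_x$ be the product of $P_x,Y_3,\dots,Y_m$, averaged over all orders. Define a symmetric kernel and an operator on $L^2(\Omega)$ by

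$$K_m(x,y)=\mathbb E\langle R_yv_x,R_xv_y\rangle,\qquad A=\frac1{1-q}\sum_{m\ge2}(m-1)\beta_m\,\Pi^\perp K_m\Pi^\perp .$$

**Lemma 2.** *Let $h\in\mathcal V^\perp$, and let $\|e\|_M^2=e^\top Me$ for an SPSD matrix $M$. Then*

$$\mathbb E\|\theta-\hat\theta(v\cdot\theta)\|_M^2=\sum_m\alpha_m\,\mathbb E\|S_m\theta\|_M^2, \tag{7}$$

$$\mathbb E\|\hat\theta(h)\|_M^2\le\sum_m m\beta_m\int h(x)^2\,\mathbb E\|S_{m-1}v_x\|_M^2\,dx, \tag{8}$$

$$\mathbb E\|\hat\theta(h)\|^2=\sum_m\beta_m\int h(x)^2\,\mathbb E\|S_{m-1}v_x\|^2\,dx+\langle h,Ah\rangle. \tag{9}$$

*Moreover, $\|A\|_2\le\sum_m(m-1)\beta_m$.*

*Proof.* For $f=v\cdot\theta$, each update multiplies the error by $I-\eta P_j=(1-q\eta)I-\eta sY_j$. Expanding and averaging gives

$$\theta-\hat\theta=\sum_U(-s)^{|U|}g_{|U|}S_U\theta .$$

Terms with different $U$ are orthogonal in expectation, which proves (7).

For $f=h$, the output is the sum over $j$ of $\eta v_jh_j$ multiplied by the factors $I-\eta P_i$ of the later samples. Generate the order by independent uniform times in $[0,1]$, and condition on sample $j$ having time $1-u$. For a set $T\not\ni j$ of size $m-1$, the term $S_Tv_jh_j$ has coefficient $\eta(-\eta su)^{m-1}(1-q\eta u)^{l-m}$. Integrating over $u$ and $\eta$, with $z=\eta u$, gives $(-s)^{m-1}w_m$. Hence

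$$\hat\theta(h)=\sum_{U\ne\emptyset}(-s)^{|U|-1}w_{|U|}\sum_{j\in U}S_{U\setminus j}\,v_jh_j .$$

The term for $U$ has mean zero in each sample of $U$, so different $U$ are again orthogonal. Cauchy–Schwarz on the inner sum proves (8).

If we expand the inner sum instead, its diagonal terms give the first part of (9). For $U=\{1,\dots,m\}$, each of the $m(m-1)$ other terms has expectation

$$\mathbb E\langle S_{U\setminus1}v_1h_1,\;S_{U\setminus2}v_2h_2\rangle=\frac{q^2}{s^2}\langle h,K_mh\rangle=\frac q{1-q}\langle h,K_mh\rangle .$$

Here the multiples of $I$ in $Y_1$ and $Y_2$ drop out because $\mathbb E[v_jh_j]=0$. This proves (9). The left side has absolute value at most $q\|h\|^2$, which gives the bound on $A$. □

Set $\alpha=\sum\alpha_m$, $\beta=\sum\beta_m$ and $\tau=t/(c+t)^2\le1/t$.

**Lemma 3.** *We have*

$$\alpha=\mathbb E\frac{c^2}{(c+N)^2},\qquad\beta=\mathbb E\frac N{(c+N)^2},$$

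*where at $N=0$ the ratios are read as $1$ and $0$ respectively. Also,*

$$\sum_m(m-1)\beta_m\le\min\Big\{\beta,\ \mathbb E\Big[\frac1{N(N-1)};N\ge2\Big]\Big\}\le\min\Big\{\beta,\frac12,\frac6{t^2}\Big\}. \tag{10}$$

*If $q\le1/2$ and $t\ge10$, then $\sum_{m\ge2}m^5\beta_m\lesssim\tau^2$ and $\sum_m m^4\beta_m\lesssim1$.*

*Proof.* Let $\xi_j$ be independent Bernoulli$(q)$ variables. Expand $\mathbb E_\eta\prod_{j\le l}(1-\eta\xi_j)=c/(c+N)$ in the orthonormal products of the variables $(\xi_j-q)/s$. A product of degree $m$ has coefficient $(-s)^mg_m$, so Parseval's identity gives $\alpha$.

In the expansion of $\int_0^1z^i(1-z)^c\prod_{j\le l-1-i}(1-z\xi_j)\,dz$, a product of degree $m$ has coefficient $(-s)^mw_{m+i+1}$. The integral is a beta integral, so for $i<l$ and $N'\sim\operatorname{Bin}(l-1-i,q)$ we get

$$\sum_m(m-1)_i\,\beta_m=(l)_{i+1}\,q^{i+1}(1-q)^i\;\mathbb E\Big(\frac{i!}{(c+N'+1)\cdots(c+N'+i+1)}\Big)^2. \tag{11}$$

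Now use $(l)_{i+1}q^{i+1}\mathbb EF(N'+i+1)=\mathbb E[(N)_{i+1}F(N);N>i]$. The case $i=0$ gives $\beta$, and $i=1$ gives

$$\sum_m(m-1)\beta_m=(1-q)\,\mathbb E\Big[\frac{N(N-1)}{(c+N)^2(c+N-1)^2};N\ge2\Big].$$

This implies (10), using (5) and $1/(N(N-1))\le6/((N+1)(N+2))$ for $N\ge2$.

Finally, let $q\le1/2$, $t\ge10$ and $i\le5$. Then $\mathbb EN'\ge t/2$. By (5),

$$\mathbb E(c+N'+1)^{-2i-2}\lesssim\max(c,t)^{-2i-2},$$

so (11) is $O(\tau^{i+1})$. For $m\ge2$ we have $m^5\lesssim\sum_{i=1}^5(m-1)_i$. The last two claims follow. □

With $c=b/a$, Lemma 3 gives

$$\alpha a+\beta b=a\,\mathbb E\frac c{c+N}=\Psi. \tag{12}$$

By (4), the only obstacle to the bound $b+\Psi$ is therefore the term $\langle h,Ah\rangle$ in (9).

### 3.2 Bounding the cross term by commutators

In this subsection and the next, $q\le1/2$. Write $[P,P']=PP'-P'P$, and define

$$|e|_*^2=e^\top De=\iint\|[P_y,P_z]e\|^2\,dy\,dz,\qquad \chi(z)=\int\rho_{yz}^2(1-\rho_{yz}^2)\,dy,$$

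where $D$ is symmetric. Let $\mathcal T(M)=\int P_xMP_x\,dx$. If $E_{yz}$ projects onto the span of $v_y$ and $v_z$, a computation in that span gives

$$\|[P_y,P_z]e\|^2=\rho_{yz}^2(1-\rho_{yz}^2)\|E_{yz}e\|^2. \tag{13}$$

**Lemma 4.** *For every $e\in\mathbb R^k$ the following hold.*

*(a) $\mathbb E\|S_me\|^2\le\|e\|^2-\frac14|e|_*^2$ for $m\ge2$.*

*(b) $\int\chi(z)(v_z\cdot e)^2dz\le|e|_*^2$, and $\mathcal T(D)\preceq4D$.*

*(c) $\mathbb E|S_me|_*^2\lesssim(m+1)^3|e|_*^2$.*

*(d) Take at most $m$ factors: distinct $Y_j$, and possibly $P_x$ or $P_y$ or both. Let $F$ and $F'$ be convex combinations of their ordered products. Then $(F-F')e$ has $L^2$ norm $O(m^4|e|_*)$, where we take expectation over the $Y_j$ and integrate over whichever of $x,y$ occur.*

*Proof.* (a) Let $F$ be the product of $Y_1,\dots,Y_m$ in a uniformly random order. Then $\mathbb E\|(F-S_m)e\|^2=\|e\|^2-\mathbb E\|S_me\|^2$. Exchange the two rightmost factors to get $F'$, which has the same distribution given the samples. Hence

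$$4\,\mathbb E\|(F-S_m)e\|^2\ge\mathbb E\|(F-F')e\|^2=\mathbb E\|[Y_1,Y_2]e\|^2=\frac{|e|_*^2}{(1-q)^2}\ge|e|_*^2 .$$

(b) The first claim follows from (13), since $\|E_{yz}e\|\ge|v_z\cdot e|$. For a unit vector $e$, expanding the commutator gives

$$|e|_*^2=2-2\Big\|\int(v_y\cdot e)\,v_y^{\otimes3}\,dy\Big\|^2 .$$

In particular $D\preceq2I$. For $e=v_x$, the inner product of this tensor with $v_x^{\otimes3}$ is $\int\rho_{xy}^4\,dy=1-\chi(x)$. So $|v_x|_*^2\le4\chi(x)$, and $\mathcal T(D)=\int|v_x|_*^2P_x\,dx\preceq4D$ by the first claim.

(c) For $j\ge1$ we have $\mathcal T^j(D)=\int u(z)P_z\,dz$, where $u(z)=v_z^\top\mathcal T^{j-1}(D)v_z\in[0,2]$. Write $P_zP_y=P_yP_z+[P_z,P_y]$. The triangle inequality gives

$$\|e\|_{\mathcal T^{j+1}(D)}=\Big(\iint u(z)\|P_zP_ye\|^2dy\,dz\Big)^{1/2}\le\|e\|_{\mathcal T^j(D)}+\sqrt2\,|e|_* .$$

With (b), this yields $\mathcal T^j(D)\preceq4(j+1)^2D$.

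Let $\mathcal S(M)=\mathbb E[Y_1MY_1]$. Then $\mathcal T=q\,\mathrm{Id}+(1-q)\mathcal S$, so $\mathcal T^j$ is a mixture of the positive maps $\mathcal S^i$ with $\operatorname{Bin}(j,1-q)$ weights. The mode $\lfloor(j+1)(1-q)\rfloor$ has weight at least $1/(j+1)$, and it equals $m$ for some $j\le2m$. Therefore

$$\mathcal S^m(D)\preceq4(2m+1)^3D. \tag{14}$$

Since $\mathbb E|Y_m\cdots Y_1e|_*^2=e^\top\mathcal S^m(D)e$, convexity proves (c).

(d) Exchange two adjacent factors, and consider the squared $L^2$ norm of the change. The factors to their left integrate to the identity. Their commutator contributes at most $D/(1-q)^2\preceq4D$. The factors to their right apply $\mathcal T$ at most twice and $\mathcal S$ at most $m$ times, and these two maps commute. By (b) and (14), the change has norm $O(m^{3/2}|e|_*)$. Any two orders differ by at most $m^2$ exchanges. □

Part (a) is the gain from noncommutativity. The next lemma shows that the same seminorm controls the cross term.

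**Lemma 5.** *For $m\ge2$ and $x\in\Omega$, the kernel of $\Pi^\perp K_m\Pi^\perp$ satisfies*

$$\|(\Pi^\perp K_m\Pi^\perp)(\cdot,x)\|\lesssim m^4|v_x|_* .$$

*Proof.* The function in question is $\Pi^\perp\big(K_m(\cdot,x)-K_m(v\cdot v_x)\big)$. We show that each of the two terms lies within $O(m^4|v_x|_*)$ of $\mathcal V$.

*The second term.* For $e\in\mathbb R^k$,

$$\big(K_m(v\cdot e)\big)(y)=\int\mathbb E\langle R_yP_xe,R_xv_y\rangle\,dx .$$

Replace $R_yP_x$ by $R_xP_y$. Since $\int\mathbb E\|R_xv_y\|^2dx\le1$, Lemma 4(d) shows that this changes the function by $O(m^4|e|_*)$ in $L^2(dy)$. The new function is $(v_y\cdot e)(1-r(y))$, where

$$r(y)=1-\int\mathbb E\|R_xv_y\|^2dx\in[0,1].$$

As in Lemma 4(a), $r(y)$ is the mean squared deviation of the ordered products from their average, applied to $v_y$. Lemma 4(d) thus gives $r(y)\lesssim m^8|v_y|_*^2$. Hence

$$\int(v_y\cdot e)^2r(y)^2dy\lesssim m^8\,e^\top\mathcal T(D)e\lesssim m^8|e|_*^2 .$$

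Now take $e=v_x$.

*The first term.* Fix $x$. For every unit vector $u$ we have $\mathbb E\|R_xu\|^2\le1$. Also $\mathbb E\|R_x\|_F^2\le1$. Both bounds hold for each ordered product because $\mathbb EY_j^2=I$, and they pass to the average.

Put $\zeta=S_{\{3,\dots,m\}}v_x$ and $\omega_y=v_y^\top R_xv_y$. In the definition of $K_m(x,y)$, replace $R_yv_x$ by $P_y\zeta$. By Lemma 4(d), this changes the function by $O(m^4|v_x|_*)$ in $L^2(dy)$, and it leaves

$$\phi(y)=\mathbb E[(v_y\cdot\zeta)\,\omega_y].$$

Write $\rho=\rho_{yz}$. The nonzero eigenvalues of $P_y-P_z$ are $\pm\sqrt{1-\rho^2}$. The two bounds on $R_x$ therefore give

$$\mathbb E\omega_y^2\le1,\qquad\mathbb E(\omega_y-\omega_z)^2\le4(1-\rho^2),\qquad\int\mathbb E\omega_z^2\,dz\le1. \tag{15}$$

Since $\int\rho^2dz=1$,

$$\phi(y)-(\Pi\phi)(y)=\int\rho^2\big(\phi(y)-\rho\phi(z)\big)dz-\int\rho(1-\rho^2)\phi(z)\,dz. \tag{16}$$

For the first integral, write

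$$\phi(y)-\rho\phi(z)=\mathbb E[(v_y\cdot\zeta)(\omega_y-\omega_z)]+\mathbb E[((v_y-\rho v_z)\cdot\zeta)\,\omega_z].$$

By (15), the square of this expression is at most $9(1-\rho^2)\mathbb E\|E_{yz}\zeta\|^2$. Jensen's inequality for the probability measure $\rho^2dz$, followed by (13), bounds the $L^2(dy)$ norm of the first integral by $3(\mathbb E|\zeta|_*^2)^{1/2}$.

By Minkowski's inequality, Cauchy–Schwarz, (15) and Lemma 4(b), the second integral in (16) has norm at most

$$\int|\phi(z)|\sqrt{\chi(z)}\,dz\le\Big(\mathbb E\int\chi(z)(v_z\cdot\zeta)^2dz\Big)^{1/2}\Big(\int\mathbb E\omega_z^2\,dz\Big)^{1/2}\le(\mathbb E|\zeta|_*^2)^{1/2}.$$

Lemma 4(c) now gives $\|\phi-\Pi\phi\|\lesssim m^{3/2}|v_x|_*$. □

### 3.3 Cancelling the cross term

The Nyström method can also approximate the part of $f$ that lies outside $\mathcal V$. We use this freedom to cancel $\langle h,Ah\rangle$.

Assume $t\ge12$. Let $p=\lceil1/q\rceil$ and $l'=l-p$, so that $1\le pq\le3/2$. Primes mark the estimator and coefficients of Section 3.1 built from the first $l'$ samples, with the same $c$.

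**Lemma 6.** *We have $\beta_3\gtrsim\tau^3$ and $\tau^4\sum_m(m+1)^3\alpha'_m\lesssim t^{-1}\sum_{m\ge2}\alpha_m$.*

*Proof.* Let $z_0=1/(4(c+t))$. On $[0,2z_0]$ we have $(1-z)^c(1-qz)^l\ge\exp(-1)$. Hence $w_3\gtrsim z_0^3$, and $\beta_3\gtrsim t^3z_0^6\gtrsim\tau^3$.

Next, $g'_m\le(1-q)^{-p}g_m\lesssim g_m$ and $\binom{l'}m\le\exp(-m/t)\binom lm$. Thus $\alpha'_m\lesssim\exp(-m/t)\alpha_m$, and

$$\sum_m(m+1)^3\alpha'_m\lesssim\alpha_0+\alpha_1+t^3\sum_{m\ge2}\alpha_m. \tag{17}$$

Let $H=(1-q\eta)^l$. Weighted by $H$, the law of $\eta$ has density between $c/3$ and $2c$ on $[0,2z_0]$. So $\mathbb E[H;\eta\le z_0]\lesssim\mathbb E[H;\eta>z_0]$. For $m\in\{0,1\}$ it follows that

$$g_m\le2\,\mathbb E[\eta^mH]\lesssim\mathbb E[\eta^mH;\eta>z_0]\le z_0^{m-2}g_2 .$$

Since $\alpha_m\le t^mg_m^2$ and $\alpha_2\gtrsim t^2g_2^2$, we get $\alpha_0+\alpha_1\lesssim\tau^{-2}\alpha_2$. Substitute this in (17) and use $\tau\le1/t$. □

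**Lemma 7.** *There is an absolute constant $C_0$ such that, for $q\le1/2$ and $t\ge C_0$, some map $L$ as in Lemma 1 satisfies*

$$\mathbb E\|f-Lf\|^2\le\alpha\|f\|^2\ \text{ on }\mathcal V,\qquad\mathbb E\|h-Lh\|^2\le(1+\beta)\|h\|^2\ \text{ on }\mathcal V^\perp .$$

*Proof.* By Lemma 2 and (10), $\|A\|_2\le1/2$. Define

$$B=I-(I-A)^{1/2}=\big(I+(I-A)^{1/2}\big)^{-1}A .$$

This operator vanishes on $\mathcal V$ and has range in $\mathcal V^\perp$. It satisfies

$$\|h-Bh\|^2=\|h\|^2-\langle h,Ah\rangle. \tag{18}$$

By Lemmas 5 and 3, its kernel satisfies $\|B(\cdot,x)\|\le\|A(\cdot,x)\|\lesssim\tau^2|v_x|_*$.

We estimate $Bf$ from the residuals at the last $p$ samples:

$$\hat h(f)=\frac1{pq}\sum_{j>l'}B(\cdot,x_j)\big(f_j-v_j\cdot\hat\theta'(f)\big),\qquad Lf=v\cdot\hat\theta(f)+\hat h(f).$$

Discarded samples contribute zero. Given the first $l'$ samples, the summands are independent. Their mean is $qBf$, because $B$ vanishes on $\mathcal V$. Therefore $\mathbb E\hat h(f)=Bf$, and

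$$\mathbb E\|\hat h(f)-Bf\|^2\lesssim\tau^4\,\mathbb E\int|v_x|_*^2\big(f(x)-v_x\cdot\hat\theta'(f)\big)^2dx. \tag{19}$$

The two parts of $Lf$ always lie in $\mathcal V$ and $\mathcal V^\perp$ respectively, so their squared errors add. We will use $\int|v_x|_*^2(v_x\cdot e)^2dx\le4|e|_*^2$, which is Lemma 4(b).

Let $f=v\cdot\theta$, so that $Bf=0$. By (7) with $M=D$ and Lemma 4(c), the right side of (19) is $O(\tau^4)\sum(m+1)^3\alpha'_m|\theta|_*^2$. Combining (7) with $M=I$, Lemma 4(a) and Lemma 6 gives

$$\mathbb E\|f-Lf\|^2\le\alpha\|\theta\|^2-\Big(\frac14-O\Big(\frac1t\Big)\Big)|\theta|_*^2\sum_{m\ge2}\alpha_m .$$

Now let $f=h\in\mathcal V^\perp$, and put $\Delta=\int h(x)^2|v_x|_*^2dx$. By (8) with $M=D$, Lemma 4(c) and Lemma 3,

$$\mathbb E|\hat\theta'(h)|_*^2\lesssim\sum_m m^4\beta'_m\,\Delta\lesssim\Delta .$$

The right side of (19) is thus $O(\tau^4\Delta)$, which is $O(\beta_3\Delta/t)$ by Lemma 6. By (9) and Lemma 4(a),

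$$\mathbb E\|\hat\theta(h)\|^2\le\beta\|h\|^2-\tfrac14\beta_3\Delta+\langle h,Ah\rangle .$$

Adding (18) and (19) cancels the cross term:

$$\mathbb E\|h-Lh\|^2\le(1+\beta)\|h\|^2-\Big(\frac14-O\Big(\frac1t\Big)\Big)\beta_3\Delta .$$

Both claims follow once $t$ exceeds an absolute constant. □

### 3.4 Nyström method bounds

**Theorem 1.** *Fix $k,l,\mu$, $a>0$ and $b\ge0$, and define $\Psi$ by (2). Let $\mathcal E$ be the supremum of $\mathbb E\operatorname{tr}(G-\widetilde G)$ over all SPSD matrices, of any size, with coherence at most $\mu$ and eigenvalue sums $a$ and $b$.*

*(i) For every $l\ge1$,*

$$b+\Psi\le\mathcal E\le b+\Psi+\min\{\Psi,\,6b/t^2\}.$$

*The upper bound also holds with $[\widetilde G]_k$ in place of $\widetilde G$.*

*(ii) If $l\ge C_0\mu k$, with $C_0$ the absolute constant of Lemma 7, then*

$$\boxed{\ \mathcal E=b+\mathbb E\Big[\frac{ab}{b+aN}\Big].\ }$$

*Proof.* The lower bound is proved in Section 4.1. For the upper bounds, take $c=b/a$.

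The map $Lf=v\cdot\hat\theta(f)$ has rank at most $k$. By Lemma 1, (7) and (8), the expected error of $[\widetilde G]_k$, and hence of $\widetilde G$, is at most $b+\alpha a+b\sum m\beta_m$. Now (10) and (12) give (i).

If $k\ge2$, then $q\le1/2$, and (ii) follows from Lemma 7, (4) and (12). If $k=1$, then $K_m(x,y)=v_xv_y$ and $A=0$. In that case (ii) follows for every $l$ from (7), (9), (4) and (12). □

To obtain (3), note that $1/N\le1/(N+1)+3/((N+1)(N+2))$ for $N\ge1$. By (5), this gives $\Psi\le a(1-q)^l+b(1/t+3/t^2)$, and we apply part (i).

Theorem 1 contains the exact-recovery theorem. If $G$ has rank $k$, then $\widetilde G=G$ precisely when the sampled rows of $V_k$ have rank $k$. Their rank deficiency is the trace error for the matrix $V_kV_k^\top$. By part (i), recovery fails with probability at most $k(1-q)^l$, so $l\ge\mu k\ln(k/\delta)$ suffices. This special case also follows from matrix Chernoff bounds (Tropp, 2011).

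The next theorem extends the high-probability guarantee to every SPSD matrix, with no dependence on $a/b$.

**Theorem 2.** *Let $G$ have coherence at most $\mu$, and let $\epsilon>0$ and $0<\delta<1$. If*

$$l\ge\mu k\Big(\max\Big\{\ln\frac{8k}\delta,\frac{24}\epsilon\Big\}+\Big(1+\frac1\epsilon\Big)\ln\frac1\delta\Big)+2,$$

*then with probability at least $1-\delta$,*

$$\operatorname{tr}(G-\widetilde G)\le\operatorname{tr}(G-[\widetilde G]_k)\le(1+\epsilon)b .$$

*Proof.* Split the sample into parts of sizes $l_0$ and $l_1$, where $ql_0\ge\max\{\ln(8k/\delta),24/\epsilon\}$ and $ql_1\ge(1+1/\epsilon)\ln(1/\delta)$. Build $\hat\theta$ from the first part with $c=0$. Lemma 3 and (5) give $\alpha=(1-q)^{l_0}$ and

$$\sum_m m\beta_m\le\mathbb E\frac3{N+1}\le\frac3{ql_0},\qquad N\sim\operatorname{Bin}(l_0,q).$$

Define the matrix $F$ by $F\theta=\theta-\hat\theta(v\cdot\theta)$. By (7), $\mathbb E\|F\|_F^2\le k\alpha\le\delta/8$. So the event $\mathcal A=\{\|F\|_2\le1/2\}$ has probability at least $1-\delta/2$.

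On $\mathcal A$, put $\theta_0(f)=(I-F)^{-1}\hat\theta(f)$. Obtain $\theta_1,\dots,\theta_{l_1}$ by applying (6) to the remaining samples with the fixed step $\eta=\epsilon/(1+\epsilon)$. Each $\theta_i$ is exact on $\mathcal V$. By Lemma 1, for every $i$,

$$\operatorname{tr}(G-[\widetilde G]_k)\le b+Z_i,\qquad Z_i=\sum_{j>k}\sigma_j\|\theta_i(V^{(j)})\|^2 .$$

This settles the case $b=0$, so let $b>0$. By (8), $\mathbb E[Z_0;\mathcal A]\le12b/(ql_0)\le\epsilon b/2$. Since $\mathbb E[v_jh_j]=0$ on $\mathcal V^\perp$,

$$\mathbb E[Z_{i+1}\mid\text{past}]\le\big(1-q(2\eta-\eta^2)\big)Z_i+q\eta^2b .$$

When $Z_i>\epsilon b$, the right side is at most $(1-q\eta)Z_i$. Iterating and applying Markov's inequality gives

$$\Pr\big(\mathcal A,\ Z_i>\epsilon b\text{ for all }0\le i\le l_1\big)\le\tfrac12(1-q\eta)^{l_1}\le\delta/2 .$$

Adding the probability that $\mathcal A$ fails completes the proof. □

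## 4 Extremal examples

We now show that the bounds cannot be improved. Block matrices of this kind were used for Nyström lower bounds by Wang and Zhang (2013). Their link to coupon collecting is familiar from Candès and Tao (2010).

In each example there are $k$ blocks of size $d$, padded with zeros to size $n=\lfloor\mu kd\rfloor$. The top $k$ eigenvectors are the normalized indicators of the blocks, so the coherence is $n/(kd)\le\mu$. As $d\to\infty$, a sample hits a given block with probability tending to $q$.

### 4.1 Expected error

In (1), choose $\sigma=b/(k(d-1))$ and $\sigma+\gamma d=a/k$. For large $d$ we have $\gamma>0$, and the eigenvalue sums are $a$ and $b$.

Suppose $j$ distinct columns of a block are sampled. The residual on its other $d-j$ coordinates is the Schur complement

$$\sigma I+\frac{\gamma\sigma}{\sigma+j\gamma}\mathbf 1\mathbf 1^\top,$$

where the fraction is read as $\gamma$ when $j=0$. Its trace tends to $\frac1k\big(b+\frac{ab}{b+ja}\big)$, and the law of $j$ tends to $\operatorname{Bin}(l,q)$. Summing over the blocks proves $\mathcal E\ge b+\Psi$.

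The top eigenvalue has multiplicity $k$. If a Hadamard matrix of order $k$ exists, rotating $V_k$ by it gives $\mu(V_k)^2\le\mu$. For such $k$, Theorem 1 is therefore exact under the entrywise definition of coherence as well.

### 4.2 Failure probability

Let $\mu k\ge2$ and $\delta\le1/2$. Suppose that $l$ columns give $\operatorname{tr}(G-\widetilde G)\le(1+\epsilon)b$ with probability at least $1-\delta$ for every matrix of coherence at most $\mu$.

First take $b=0$ in (1). Every block must be hit. Occupancy counts are negatively associated (Dubhashi and Ranjan, 1998), so letting $d\to\infty$ gives $1/2\le(1-(1-q)^l)^k$. Hence $k(1-q)^l\le\ln2$.

Next, give every block the matrix $\lambda\mathbf 1\mathbf 1^\top/d$, with $\lambda>1$. Split the first block into parts of relative sizes $r$ and $1-r$, where $r$ is rational and $\epsilon/(1+\epsilon)<r<1$. Let $u_1,u_2$ be the normalized indicators of the parts. Add $ww^\top$ to the matrix, where $w=\sqrt{1-r}\,u_1-\sqrt r\,u_2$. Then $b=1$.

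If the first part is not sampled, a $2\times2$ Schur complement shows that the error is at least $\lambda/(\lambda(1-r)+r)$. For large $\lambda$ this exceeds $1+\epsilon$. Letting $d\to\infty$ and then $r\downarrow\epsilon/(1+\epsilon)$ gives $(1-q\epsilon/(1+\epsilon))^l\le\delta$.

Since $-\ln(1-x)\le2x$ for $x\le1/2$, the two examples together force

$$l\ge\frac{\mu k}2\max\Big\{\ln k,\ \Big(1+\frac1\epsilon\Big)\ln\frac1\delta\Big\}.$$

Thus Theorem 2 is optimal up to an absolute factor, jointly in $\mu$, $k$, $\epsilon$ and $\delta$.

## 5 Conclusion and future work

Once the sample size exceeds a constant multiple of $\mu k$, the coherence and two eigenvalue sums determine the worst-case expected trace error of the Nyström method exactly. The worst case is a block matrix with an uncorrelated tail, and exact recovery is the case $b=0$.

We have not computed the constant $C_0$. Below $C_0\mu k$ columns we prove equality only for $k=1$ or $b=0$, and otherwise we have the two-sided bound of Theorem 1(i). Whether equality holds for every $l$ is open. Our correction raises the rank of the estimator, so the exact worst case for $[\widetilde G]_k$ is also open, although Theorem 1(i) determines its excess error within a factor $1+6b/(t^2\Psi)$, and always within a factor of two.
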